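# A SHORT CONVERGENCE PROOF FOR FEDERATED KERNEL k-MEANS

Claude

*Autonomous unpublished manuscript*

## Abstract

A short, self-contained proof is given for the main theorem of *A Communication Efficient Federated Kernel k-Means*, which states that distributed stochastic proximal gradient descent (DSPGD) converges at an $O(1/T)$ rate with high probability. The proof has two steps: 1) the update is a projection, so the norm of the rescaled error is at most the norm of the previous rescaled error plus fresh noise; 2) the hyperbolic cosine of this norm grows in expectation by a deterministic factor. No martingale inequality is quoted. With exact eigenpairs, the squared error is at most $4G^2\log(2/\delta)/T$ with probability at least $1-\delta$, where $G$ bounds the noise. This is at most half of one of the five terms in the original bound. The same argument accounts for the error of the Lanczos solver. As a supplement, the approximate ratio of the resulting clustering is derived.

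## 1 Introduction

Federated kernel k-means (Anonymous, n.d.) clusters data that stay on users' devices. Its central component, DSPGD, uses random estimates $\boldsymbol\xi_t$ of a kernel matrix $\mathbf K$ to compute iterates $\mathbf Z_t$. Their target $\mathbf Z^*$ is obtained by lowering the eigenvalues of $\mathbf K$ by a threshold $\lambda$ and discarding the negative ones. The main result of that work, its Theorem 1, is as follows, with $\|\cdot\|$ denoting the Frobenius norm. Let $\gamma=\max_{t\le T}\|\mathbf Z_t\|_*$ and $C^2=\max_{t\le T}\|\mathbf Z_t-\boldsymbol\xi_t\|^2$. Suppose that $\|\boldsymbol\xi_t-\mathbf K\|\le G$ and $\|\mathbf Z_t-\mathbf Z^*\|\le H$ for $t>2$. Then, for step sizes $\eta_t=2/t$, with probability at least $1-\delta$,

$$
\|\mathbf Z_{T+1}-\mathbf Z^*\|^2\le\frac4T\Big(C^2+\lambda\gamma+2G^2\tau+\frac23GH\tau+GH\Big),\qquad \tau=\log\frac{\lceil2\log_2T\rceil}{\delta}.\tag{1}
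$$

The original proof faces three difficulties: 1) comparing objective values brings in gradient norms and nuclear norms; 2) the recursion for the squared error contains a martingale whose variance depends on the errors being estimated; 3) the eigenpairs are computed only approximately.

In this paper, the first difficulty is removed by writing the update as a projection onto the positive semidefinite cone, so that no objective function is needed. The second is removed by following the hyperbolic cosine of the error instead of its square. The contribution of the noise then separates from the current error as a deterministic factor. The third costs only one more such factor. The complete proof, in Appendix A, is essentially the textbook proof of the Azuma–Hoeffding inequality preceded by one projection estimate.

## 2 Related Work

### 2.1 Stochastic Kernel PCA

The bound (1) originates in the centralized algorithm of Zhang et al. (2016). Anonymous (n.d.) rederives their recursion for inexact updates and then imports two of their lemmas, one for a weighted summation and one for the martingale term. The latter belongs to the family of arguments that combine a Bernstein–Freedman inequality with a union bound over dyadic ranges of the variance (see also Rakhlin et al., 2012). None of these steps is used here.

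### 2.2 High-Probability Bounds for Stochastic Approximation

Harvey et al. (2019, Theorem 4.1) avoid the dyadic ranges through a recursion for the moment generating function of the squared error. Cutler et al. (2023) apply this technique to proximal methods. It is the shortest earlier route to a dimension-free $O(\log(1/\delta)/T)$ bound of which I am aware. However, it retains a noise term proportional to the current error. The parameter of the generating function therefore changes at each step, and an induction over a range of parameters, with a suitably chosen constant, is required. In contrast, the proof below keeps one parameter fixed and multiplies the one-step factors. It also recovers (1) with its stated constants.

Liu et al. (2024) are closest in spirit. They pass a radial potential, the spherical average of a moment generating function, through Lipschitz dynamics. Chandak (2026) treats contractions in arbitrary norms by means of auxiliary iterates. Both works cover more general settings, and their bounds depend on the dimension.

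### 2.3 Vector-Valued Martingales

The potential $\cosh\|\cdot\|$ is taken from Pinelis (1994), who used it for martingales in smooth Banach spaces. A recent treatment is given by Juškevičius & Šileikis (2026). Lemma 1 below is the one-step Hilbert space form of this known estimate, proved by the chord argument of Hoeffding (1963). The other ingredient, comparison with a fixed point through a nonexpansive map, is standard in mean-square analyses (Garrigos & Gower, 2023, proof of Theorem 12.9). Neither ingredient is claimed as new. The contribution is the observation that together they give a complete proof of (1).

## 3 Preliminary

Let $\langle\mathbf A,\mathbf B\rangle=\operatorname{Tr}(\mathbf A^\top\mathbf B)$, and let $\|\cdot\|_*$ be the nuclear norm. Splitting the eigenvalues of a symmetric matrix by sign gives $\mathbf A=\mathbf A_+-\mathbf A_-$, where $\mathbf A_\pm\succeq0$ and $\mathbf A_+\mathbf A_-=0$. The map $\mathbf A\mapsto\mathbf A_+$ is the projection onto the positive semidefinite cone, and

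$$
\|\mathbf A_+-\mathbf B_+\|\le\|\mathbf A-\mathbf B\|.\tag{2}
$$

Indeed, (2) follows from the Cauchy–Schwarz inequality and

$$
\langle\mathbf A_+-\mathbf B_+,\mathbf A-\mathbf B\rangle=\|\mathbf A_+-\mathbf B_+\|^2+\langle\mathbf A_+,\mathbf B_-\rangle+\langle\mathbf B_+,\mathbf A_-\rangle\ge\|\mathbf A_+-\mathbf B_+\|^2.
$$

For an $N\times N$ kernel matrix $\mathbf K\succeq0$ and a threshold $\lambda\ge0$, write $\mathbf L=\mathbf K-\lambda\mathbf I$. The target of DSPGD is $\mathbf Z^*=\mathbf L_+$.

## 4 Federated Kernel k-Means

### 4.1 The Update as a Projection

In iteration $t$, the devices draw $D$ fresh random features, which form a matrix $\mathbf A_t$ and an unbiased estimate $\boldsymbol\xi_t=\mathbf A_t\mathbf A_t^\top/D$. Thus $\mathbb E[\boldsymbol\xi_t\mid\mathcal F_{t-1}]=\mathbf K$, where $\mathcal F_{t-1}$ is the history of the first $t-1$ iterations and determines $\mathbf Z_t$. The estimates are identically distributed, so an almost sure bound on $\|\boldsymbol\xi_t-\mathbf K\|$ for $t>2$ holds for every $t$.

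The exact update keeps the eigenvalues of $\mathbf R_t=(1-\eta_t)\mathbf Z_t+\eta_t\boldsymbol\xi_t$ that exceed $\eta_t\lambda$ and lowers them by $\eta_t\lambda$. In the notation of Section 3, it is

$$
\mathbf Z^*_{t+1}=(\mathbf R_t-\eta_t\lambda\mathbf I)_+.\tag{3}
$$

### 4.2 The Communication Efficient Mechanism and the Lanczos Error

The communication efficient mechanism (CEM) stores $\mathbf Z_t=\mathbf B_t\mathbf B_t^\top$ and forms $\mathbf W_t=[\sqrt{\eta_t/D}\,\mathbf A_t,\sqrt{1-\eta_t}\,\mathbf B_t]$, so that $\mathbf R_t=\mathbf W_t\mathbf W_t^\top$. Each eigenpair $(\sigma,\mathbf v)$ of $\mathbf W_t^\top\mathbf W_t$ with $\sigma>0$ gives the eigenpair $(\sigma,\mathbf W_t\mathbf v/\sqrt\sigma)$ of $\mathbf R_t$. Hence CEM computes the same update (3).

The eigenpairs are found by the Lanczos algorithm. As in equation (4) of Anonymous (n.d.), the computed iterate $\mathbf Z_{t+1}\succeq0$ is assumed to satisfy

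$$
\|\mathbf Z_{t+1}-\mathbf Z^*_{t+1}\|^2\le\epsilon.\tag{4}
$$

Exact computation corresponds to $\epsilon=0$. The original proof takes $\epsilon$ to be arbitrarily small, which is why $\epsilon$ does not appear in (1).

## 5 Theoretical Analysis

The convergence theorem is stated in Section 5.1. Its consequence for clustering, which plays no part in its proof, is stated in Section 5.2.

### 5.1 Convergence Analysis for DSPGD

**Theorem 1.** *Let $\eta_t=2/t$, $T\ge2$ and $\delta\in(0,1)$. Assume that (4) and $\|\boldsymbol\xi_t-\mathbf K\|\le G$ hold almost surely. Then, with probability at least $1-\delta$,*

$$
\|\mathbf Z_{T+1}-\mathbf Z^*\|\le2G\sqrt{\frac{\log(2/\delta)}{T}}+\frac{T+1}{3}\sqrt\epsilon.\tag{5}
$$

*Inequality (5) implies (1) when $\epsilon=0$, and more generally whenever $\epsilon\le8(C^2+\lambda\gamma+GH)/T^3$.*

The proof is given in Appendix A. The condition $T\ge2$ is already needed for $\tau$ to be defined. The bound (5) involves none of $C$, $\gamma$, $H$ or $\log\log T$.

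The condition on $\epsilon$ makes the original smallness assumption explicit. Appendix B shows that: 1) under (4) alone, some such condition is necessary; 2) under the inequality that the original proof actually uses for inexact iterates, the term in $\epsilon$ disappears from (5).

### 5.2 Approximate Ratio Analysis

Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\mathbf K$, padded with zeros. For an indicator matrix $\mathbf Y$ of $k$ clusters, let $\boldsymbol\Pi_{\mathbf Y}$ be the orthogonal projector onto its column space. The kernel k-means objective is $f_{\mathbf K}(\mathbf Y)=\operatorname{Tr}((\mathbf I-\boldsymbol\Pi_{\mathbf Y})\mathbf K)$, and its minimum is denoted by $f^*$.

Let $(\mu_i,\tilde{\mathbf u}_i)$, $i\le s$, be the top eigenpairs of $\mathbf Z_{T+1}$. The output $\widetilde{\mathbf Y}$ is obtained by running a $\rho$-approximate linear k-means algorithm on the rows of the matrix with columns $\sqrt{\mu_i+\lambda}\,\tilde{\mathbf u}_i$. Equivalently, $\widetilde{\mathbf Y}$ minimizes $f_{\widetilde{\mathbf K}}$ within a factor $\rho\ge1$, where $\widetilde{\mathbf K}=\sum_{i\le s}(\mu_i+\lambda)\tilde{\mathbf u}_i\tilde{\mathbf u}_i^\top$.

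**Theorem 2.** *Assume $k\le s$ and $\lambda<\lambda_s$. Put $\kappa=1+2\lambda/(\lambda_s-\lambda)$ and $\Delta=\|\mathbf Z_{T+1}-\mathbf Z^*\|$. If $\Delta\le(\lambda_s-\lambda)/2$, then*

$$
f_{\mathbf K}(\widetilde{\mathbf Y})\le\rho\Big[\Big(1+\frac ks\Big)f^*+6\kappa\sqrt s\,\Delta\Big].
$$

Suppose that $f^*>0$, $\epsilon=O(T^{-3})$ and $T$ is large. Theorems 1 and 2 then give the ratio $\rho(1+k/s+O(\sqrt{s/T}))$ with probability at least $1-\delta$, where the implied constant depends on $G$, $\kappa$, $f^*$ and $\delta$. This is Theorem 3 of Anonymous (n.d.), whose proof tacitly uses the same conditions $k\le s$, $\lambda<\lambda_s$ and $f^*>0$. The proof of Theorem 2 is given in Appendix C.

## 6 Conclusion

The convergence theorem for DSPGD with CEM was derived from the nonexpansiveness of a projection and the convexity of $v\mapsto\cosh\sqrt v$. The resulting bound is smaller than the original one, needs no bound on the iterates, and specifies a Lanczos accuracy that suffices for the $O(1/T)$ rate.

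## References

Anonymous. A communication efficient federated kernel k-means. Manuscript under double-blind review, n.d.

S. Chandak. Concentration and mean-square bounds for contractive stochastic approximation: A unified elementary approach. arXiv:2607.17595, 2026.

J. Cutler, D. Drusvyatskiy, and Z. Harchaoui. Stochastic optimization under distributional drift. *Journal of Machine Learning Research*, 24, 2023. arXiv:2108.07356.

G. Garrigos and R. M. Gower. Handbook of convergence theorems for (stochastic) gradient methods. arXiv:2301.11235, 2023.

N. J. A. Harvey, C. Liaw, Y. Plan, and S. Randhawa. Tight analyses for non-smooth stochastic gradient descent. In *Conference on Learning Theory*, 2019. arXiv:1812.05217.

W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30, 1963.

T. Juškevičius and M. Šileikis. Concentration inequalities for vector-valued martingales. arXiv:2610.31449, 2026.

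Z. Liu, S. Jafarpour, and Y. Chen. Probabilistic reachability of discrete-time nonlinear stochastic systems. arXiv:2409.09334, 2024.

I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Annals of Probability*, 22(4):1679–1706, 1994.

A. Rakhlin, O. Shamir, and K. Sridharan. Making gradient descent optimal for strongly convex stochastic optimization. In *International Conference on Machine Learning*, 2012. arXiv:1109.5647.

L. Zhang, T. Yang, J. Yi, R. Jin, and Z.-H. Zhou. Stochastic optimization for kernel PCA. In *AAAI Conference on Artificial Intelligence*, pp. 2316–2322, 2016.

## A Proof of Theorem 1

One lemma is needed.

**Lemma 1.** *Let $\mathbf X$ be a fixed matrix, and let $\mathbf S$ be a random matrix with $\mathbb E\mathbf S=0$ and $\|\mathbf S\|\le b$. Then*

$$
\mathbb E\cosh\|\mathbf X+\mathbf S\|\le e^{b^2/2}\cosh\|\mathbf X\|.
$$

*Proof.* Put $a=\|\mathbf X\|$ and $U=\langle\mathbf X,\mathbf S\rangle/(ab)$, with $U=0$ if $ab=0$. Then $|U|\le1$, $\mathbb EU=0$, and

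$$
\|\mathbf X+\mathbf S\|^2\le a^2+b^2+2abU=\tfrac{1+U}2(a+b)^2+\tfrac{1-U}2(a-b)^2.
$$

The function $\cosh\sqrt v=\sum_{j\ge0}v^j/(2j)!$ is increasing and convex on $[0,\infty)$. Applying it and taking expectations gives

$$
\mathbb E\cosh\|\mathbf X+\mathbf S\|\le\tfrac12\cosh(a+b)+\tfrac12\cosh(a-b)=\cosh a\cosh b\le e^{b^2/2}\cosh a.\qquad\square
$$

**Step 1: the projection.** The matrix $(1-\eta_t)\mathbf Z^*+\eta_t\mathbf L=\mathbf L_+-\eta_t\mathbf L_-$ has positive part $\mathbf Z^*$. Comparing it with $\mathbf R_t-\eta_t\lambda\mathbf I$ in (2) gives

$$
\|\mathbf Z^*_{t+1}-\mathbf Z^*\|\le\|(1-\eta_t)(\mathbf Z_t-\mathbf Z^*)+\eta_t(\boldsymbol\xi_t-\mathbf K)\|.\tag{6}
$$

Set $\mathbf X_t=t(t-1)(\mathbf Z_{t+1}-\mathbf Z^*)$, so that $\mathbf X_1=0$. Multiplying (6) by $t(t-1)$ and using (4) gives, for $t\ge2$,

$$
\|\mathbf X_t\|\le\|\mathbf X_{t-1}+2(t-1)(\boldsymbol\xi_t-\mathbf K)\|+t(t-1)\sqrt\epsilon.\tag{7}
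$$

**Step 2: the hyperbolic cosine.** Fix $\theta>0$, and note that $\cosh(x+y)\le e^y\cosh x$ for $y\ge0$. By (7) and Lemma 1, applied conditionally on $\mathcal F_{t-1}$,

$$
\mathbb E\cosh(\theta\|\mathbf X_t\|)\le\exp\!\big(\theta t(t-1)\sqrt\epsilon+2\theta^2G^2(t-1)^2\big)\;\mathbb E\cosh(\theta\|\mathbf X_{t-1}\|).
$$

Iterate this over $t=2,\dots,T$, using

$$
\sum_{t=2}^Tt(t-1)=\frac{(T+1)T(T-1)}3,\qquad\sum_{t=2}^T(t-1)^2=\frac{T(T-1)(2T-1)}6\le\frac{T(T-1)^2}2.
$$

With $\Delta=\|\mathbf Z_{T+1}-\mathbf Z^*\|$, $d=(T+1)\sqrt\epsilon/3$ and $u=\theta T(T-1)$, the result is

$$
\mathbb E\cosh(u\Delta)\le\exp(ud+u^2G^2/T).
$$

Since $e^x\le2\cosh x$, Markov's inequality gives, for all $u,r>0$,

$$
\Pr(\Delta>d+r)\le2\exp(-ur+u^2G^2/T).
$$

For $G>0$, take $r=2G\sqrt{\log(2/\delta)/T}$ and $u=rT/(2G^2)$. The right side then equals $\delta$, which proves (5). For $G=0$, let $u\to\infty$ and then $r\to0$.

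Finally, $T\ge2$ gives $\log(2/\delta)\le\tau$ and $(T+1)/3\le T/2$. Squaring (5) therefore yields

$$
\Delta^2\le\frac{8G^2\tau}T+\frac{T^2\epsilon}2=\frac4T\Big(2G^2\tau+\frac{T^3\epsilon}8\Big),
$$

which implies (1) whenever $T^3\epsilon/8\le C^2+\lambda\gamma+GH$. $\square$

## B Details about the Lanczos Error

This appendix compares the treatment of inexact updates with the original one. It is not needed for Theorem 1.

**Under (4) alone, the tolerance must depend on $T$.** Take $N=1$ and $\boldsymbol\xi_t=\mathbf K=1>\lambda$, so that $G=0$. Let each of the first $T$ updates exceed its exact value by $\sqrt\epsilon$. Induction gives $\mathbf Z_{t+1}-\mathbf Z^*=(t+1)\sqrt\epsilon/3$ for $2\le t\le T$, so (5) is an equality. For fixed $\epsilon>0$, the left side of (1) has order $T^2$. Its right side is $O(T)$, because $C$ and $\gamma$ are $O(T)$. Thus (1) fails for large $T$.

**The inequality used in the original proof is also covered.** Let $\ell_t(\mathbf Z)=\frac12\|\mathbf Z-\mathbf R_t\|^2+\eta_t\lambda\|\mathbf Z\|_*$. Anonymous (n.d.) invokes the smallness of $\epsilon$ only to reach its inequality (11), which is

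$$
\ell_t(\mathbf Z_{t+1})+\tfrac12\|\mathbf Z_{t+1}-\mathbf Z^*\|^2\le\ell_t(\mathbf Z^*).\tag{8}
$$

Suppose that (8) holds in each iteration. Put $\mathbf E=\mathbf Z_{t+1}-\mathbf Z^*$, and let $\mathbf V$ be the matrix inside the norm on the right of (6). The nuclear norm equals the trace on positive semidefinite matrices, so expanding (8) gives

$$
0\ge\langle\mathbf Z_{t+1}-\mathbf R_t+\eta_t\lambda\mathbf I,\mathbf E\rangle=\langle\mathbf E+\eta_t\mathbf L_--\mathbf V,\mathbf E\rangle\ge\|\mathbf E\|^2-\langle\mathbf V,\mathbf E\rangle.
$$

The last step uses $\langle\mathbf L_-,\mathbf E\rangle=\langle\mathbf L_-,\mathbf Z_{t+1}\rangle\ge0$. Hence $\|\mathbf E\|\le\|\mathbf V\|$, and (7) holds without its last term. Step 2 then gives (5) without the term in $\epsilon$, and hence (1).

## C Proof of Theorem 2

Two standard facts about symmetric matrices are used.

- *Weyl's inequality:* the $i$-th eigenvalues of $\mathbf A$ and $\mathbf B$ differ by at most $\|\mathbf A-\mathbf B\|$.
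- *Ky Fan's inequality:* if $\mathbf A\succeq0$, $0\preceq\mathbf M\preceq\mathbf I$ and $\operatorname{Tr}\mathbf M\le m$ for an integer $m$, then $\operatorname{Tr}(\mathbf M\mathbf A)$ is at most the sum of the $m$ largest eigenvalues of $\mathbf A$.

Write $\mathbf Z=\mathbf Z_{T+1}$, $\mathbf P=\sum_{i\le s}\tilde{\mathbf u}_i\tilde{\mathbf u}_i^\top$, $\mathbf Q=\mathbf I-\mathbf P$ and $\beta=\kappa\sqrt s\,\Delta$. By Weyl's inequality, $\mu_s\ge(\lambda_s-\lambda)/2$. Since $\mathbf L_-\mathbf Z^*=0$ and $0\preceq\mathbf L_-\preceq\lambda\mathbf I$,

$$
\mu_s\|\mathbf L_-\mathbf P\|\le\|\mathbf L_-\mathbf Z\mathbf P\|=\|\mathbf L_-(\mathbf Z-\mathbf Z^*)\mathbf P\|\le\lambda\Delta.
$$

The matrix $\mathbf F=\mathbf K\mathbf P-\widetilde{\mathbf K}=(\mathbf Z^*-\mathbf Z)\mathbf P-\mathbf L_-\mathbf P$ therefore satisfies $\|\mathbf F\|\le\kappa\Delta$. Its rank is at most $s$, so $\|\mathbf F\|_*\le\beta$. Consequently,

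$$
\|\mathbf K-\widetilde{\mathbf K}-\mathbf Q\mathbf K\mathbf Q\|_*=\|\mathbf F+\mathbf F^\top\mathbf Q\|_*\le2\beta.\tag{9}
$$

Let $\mathbf P^*$ project onto $s$ top eigenvectors of $\mathbf K$. Ky Fan's inequality for $\mathbf Z+\lambda\mathbf I$ gives

$$
\operatorname{Tr}(\mathbf P\mathbf K)\ge\operatorname{Tr}\widetilde{\mathbf K}-\beta\ge\operatorname{Tr}(\mathbf P^*(\mathbf Z+\lambda\mathbf I))-\beta\ge\sum_{i\le s}\lambda_i-2\beta,
$$

where the last step uses $|\langle\mathbf P^*,\mathbf Z-\mathbf Z^*\rangle|\le\sqrt s\,\Delta\le\beta$. For any $\mathbf Y$, Ky Fan's inequality with $\mathbf M=\mathbf P+\mathbf Q\boldsymbol\Pi_{\mathbf Y}\mathbf Q$ and $m=s+k$ now yields

$$
0\le\operatorname{Tr}(\boldsymbol\Pi_{\mathbf Y}\mathbf Q\mathbf K\mathbf Q)\le\sum_{i=s+1}^{s+k}\lambda_i+2\beta\le\frac ks\sum_{i=k+1}^{s+k}\lambda_i+2\beta\le\frac ksf^*+2\beta.\tag{10}
$$

The last two steps use $k\le s$ and $f^*\ge\sum_{i>k}\lambda_i$, the latter again by Ky Fan's inequality.

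Put $\alpha=\operatorname{Tr}(\mathbf Q\mathbf K\mathbf Q)\ge0$. By (9) and (10), every $\mathbf Y$ satisfies

$$
f_{\mathbf K}(\mathbf Y)-2\beta\le f_{\widetilde{\mathbf K}}(\mathbf Y)+\alpha\le f_{\mathbf K}(\mathbf Y)+\frac ksf^*+4\beta.
$$

Apply the left inequality to $\widetilde{\mathbf Y}$ and the right one to a minimizer $\mathbf Y^*$ of $f_{\mathbf K}$. Since $\rho\ge1$,

$$
f_{\mathbf K}(\widetilde{\mathbf Y})\le\rho\big(f_{\widetilde{\mathbf K}}(\mathbf Y^*)+\alpha\big)+2\beta\le\rho\Big[\Big(1+\frac ks\Big)f^*+6\beta\Big].\qquad\square
$$
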